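\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Limits of Bounded Queue Length Regret:\\ Multi-Packet Frames and Bursty Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter serves one queue over $N$ channels with unknown statistics, at least one of which is faster than the arrivals. Stahlbuhk, Shrader and Modiano proved that, with Bernoulli arrivals and Bernoulli service, the queue length regret against the optimal informed controller can be $O(1)$. We ask how far each Bernoulli assumption can be relaxed while the other is kept.

First, let a frame deliver up to $K$ packets, with arrival rate below one. We give a policy whose regret is $o(\sqrt T)$ on every problem, and $O(1)$ on every problem if $K\le2$. For $K\ge3$ and $N\ge3$, the $o(\sqrt T)$ bound cannot be improved: for every policy and every $\varphi(T)=o(\sqrt T)$, some fixed problem has regret that is not $O(\varphi(T))$. This holds even if only one success probability is unknown and every channel is observed in every slot. In the hard problems the two fastest channels have equal mean and variance. Without such a tie, our policy has $O(1)$ regret for any $K$.

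Second, let packets arrive in i.i.d.\ bursts of size $A$, with Bernoulli channels of which one is strictly best. The best order of regret that can be guaranteed for all service rates is $E[(A\wedge T)\log^2(e+A\wedge T)]$. Bounded regret is therefore achievable if and only if $E[A\log^2(e+A)]<\infty$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} wireless transmitter holds a queue of packets and can reach its receiver over any one of $N$ channels. In each slot it picks a channel, sends a frame, and is told how many packets the channel was able to carry. The channels act as servers whose statistics must be learned. The cost of learning is the \emph{queue length regret}, the amount by which the expected backlog, summed over $T$ slots, exceeds that of the best controller that knows the statistics.

Stahlbuhk, Shrader and Modiano \cite{ssm} showed that this regret can be $O(1)$ on every stabilizable problem with Bernoulli arrivals and service. Their policy probes the servers when the queue is empty and a poor choice delays nobody. The argument uses two features of the Bernoulli model. One server is best at every backlog, so there is a single decision to learn. Also, busy periods are short, so the free samples are collected before they are needed. In this work we remove each feature in turn.

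Suppose first that a frame can deliver up to $K$ packets. The best server now depends on the backlog, since a short queue favors reliability and a long one favors throughput. For $N\ge3$, we show that bounded regret on every stabilizable problem is achievable if and only if $K\le2$. At $K=3$ the best guarantee jumps from $O(1)$ to $o(\sqrt T)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Unlike the usual minimax $\sqrt T$ bounds, our lower bound does not let the problem vary with $T$. One fixed problem is hard at infinitely many horizons.

The obstacle is unrelated to exploration, as it persists under full feedback. In our example, the optimal choice between two servers at backlog $x$ is read from the $x$th iterate of a circle map conjugate to an irrational rotation. A third server is useful only at backlog one, but its unknown success probability sets the phase of the rotation. Any error in that probability, however small, changes the optimal choice at some backlog. The first two servers tie in mean and variance, and Theorem~\ref{thm:upper} shows that every such example needs a tie of this kind.

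Suppose next that the servers are Bernoulli but packets arrive in bursts. Clearing a burst of size $b$ efficiently takes about $\log b$ samples of each server. If the burst comes within the first $\log b$ slots or so, these samples must be taken while it waits, at a total cost of order $b\log b$. This suggests the condition $E[A\log^2(e+A)]<\infty$. We prove that it is necessary and sufficient for bounded regret, and we find the optimal order when it fails (Theorems~\ref{thm:burstlower} and~\ref{thm:burstupper}).

In the classical bandit problem, logarithmic regret is unavoidable \cite{lai}. Its queueing version was analyzed slot by slot in \cite{ksjs}, and its transient cost in \cite{flw}. Constant regret against the $c\mu$ rule was obtained in \cite{cmu}. The closest extension of \cite{ssm} that we know is by Lee and Kim \cite{leekim}. They prove $O(1)$ regret for bounded i.i.d.\ arrivals and service, against the controller that always uses the unique server of largest mean. That controller need not be optimal beyond Bernoulli service, and their result does not cover unbounded arrivals.

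Our example is related to solvency games \cite{berger}, in which a player who knows all probabilities steers a random walk away from ruin. Guilmant, Luca, Mayr, Ouaknine and Worrell \cite{guilmant} gave such a game, with two actions and steps in $\{-3,\dots,1\}$, whose unique optimal strategy is not eventually periodic. Our walk has the same range of steps, and its aperiodicity likewise comes from complex characteristic roots. What we add is a queue whose phase can be moved by one unknown parameter while the rotation stays fixed, and the resulting regret bound. Probing in empty slots and timing out long busy periods are ideas from \cite{ssm}. We also use the vanishing discount method \cite{sennott}, the decomposition of regret into action gaps \cite{burnetas}, Denjoy's theorem \cite{herman}, and standard two-point and Baire category arguments.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:frames} treats multi-packet frames, Section~\ref{sec:bursts} treats bursts, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

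\section{Problem Setup}
\label{sec:setup}

\subsection{Problem Description}

There are $N\ge2$ servers. In slot $t=0,1,\dots$, server $i$ offers $D^i(t)$ units of service and $A(t)$ packets arrive. These processes are i.i.d.\ over time, mutually independent, and take nonnegative integer values. Their means are $\mu_i$ and $\lambda$. We write $\mu^*=\max_i\mu_i$ and $\varepsilon=\mu^*-\lambda$. The controller schedules a server $u(t)$, and
\[
Q(t+1)=\big(Q(t)-D^{u(t)}(t)\big)^++A(t),\qquad Q(0)=0 .
\]
As in \cite{ssm}, it then observes $A(t)$ and $D^{u(t)}(t)$, even if the queue was empty. A policy chooses $u(t)$ from past observations, possibly at random, without knowing the horizon. A problem $\theta$ is a choice of arrival and service distributions. We study two classes.

\begin{assumption}[Multi-packet frames]
\label{as:frames}
$A(t)$ is Bernoulli with $\lambda\in(0,1)$, each $D^i(t)$ takes values in $\{0,\dots,K\}$ for a known $K$, and $\mu^*>\lambda$. The set of these problems is $\mathcal P_K$.
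\end{assumption}

\begin{assumption}[Bursty arrivals]
\label{as:bursts}
Each $D^i(t)$ is Bernoulli, a unique server $i^*$ has rate $\mu^*$, and $A(t)$ has any distribution with mean $\lambda\in(0,\mu^*)$.
\end{assumption}

Both classes contain the problems of \cite[Theorem~3]{ssm}. On $\mathcal P_K$, the distance $\|\theta-\theta'\|$ is the largest difference between corresponding point probabilities.

\subsection{Measuring Regret}

Let $V_T(x)$ be the least expected total backlog over $T$ slots, starting from $x$, for a controller that knows $\theta$ and $T$. The regret of policy $\pi$ is
\[
R^\pi_\theta(T)\triangleq E\Big[\sum_{t=0}^{T-1}Q(t)\Big]-V_T(0)\ \ge 0 .
\]
With Bernoulli service it is optimal to use the fastest server throughout, so this is the regret of \cite{ssm}. For $K=2$ that is no longer so. A server that always offers one packet beats, by an amount linear in $T$, a server that offers two packets with probability $0.6$ and none otherwise.

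Every slot with an empty queue starts a new \emph{cycle}. Cycles are numbered $p=1,2,\dots$, and $B_p$ is the length of cycle $p$. Its slots have \emph{ages} $0,\dots,B_p-1$. The choice of server at age $0$ has no effect on the queue.

We write $x\wedge y=\min\{x,y\}$. The letters $c$ and $C$ denote positive constants that can change from line to line. They may depend on the problem, but not on the horizon or on running indices.

\section{Regret with Multi-Packet Frames}
\label{sec:frames}

Assumption~\ref{as:frames} holds throughout this section. We first describe the informed controller, then give a learning policy, and finally show that its guarantee cannot be improved.

\subsection{The Informed Controller}

A \emph{rule} is a map from backlogs to servers. Let $\tau=\min\{t\ge1:Q(t)=0\}$, and let $P_x$ and $E_x$ refer to a queue started at $x$. We begin with a test for short cycles.

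\begin{lemma}
\label{lem:drift}
Suppose that, under a rule, the backlog falls with probability at least $c_1>0$ from every $x\ge1$. Suppose also that some function $U$, with $U(0)=0$ and $0\le U(x)-U(x-1)\le C_1$, has expected one-slot change at most $-c_1$ at every $x\ge C_1$. Then
\begin{equation}
P_x(\tau>n)\le e^{-cn}\quad\text{for all }x\ge0\text{ and }n\ge C(1+x),
\label{eq:tail}
\end{equation}
where $c$ and $C$ depend only on $c_1$, $C_1$ and $K$.
\end{lemma}

With $U(x)=x$, the lemma applies to the constant rule that uses a server of mean $\mu^*$, because that server offers service with probability at least $\mu^*/K$.

Write $\mathsf T_ih(x)=E[h((x-D^i)^++A)]$. The average cost optimality equation is
\begin{equation}
g+h(x)=x+\min_i\mathsf T_ih(x),\qquad h(0)=0.
\label{eq:acoe}
\end{equation}
The \emph{gap} of server $i$ at backlog $x$ is
\[
a(x,i)\triangleq x+\mathsf T_ih(x)-g-h(x)\ \ge0 .
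\]
Note that $a(0,i)=0$. A rule is \emph{greedy} if it only uses servers with zero gap.

\begin{lemma}
\label{lem:acoe}
One can choose a solution of \eqref{eq:acoe} for each problem in $\mathcal P_K$ so that the following holds. For each compact $\mathcal K\subset\mathcal P_K$ there are $c$, $C$ and $\delta_0>0$ such that, for all $\theta,\theta'\in\mathcal K$ with $\delta=\|\theta-\theta'\|$:
\begin{enumerate}
\item[(a)] $0\le g\le C$, $a(x,i)\le C(1+x)$, and $x/K\le h(x)-h(x-1)\le Cx$ for $x\ge1$;
\item[(b)] if $\delta\le\delta_0$, every greedy rule of $\theta'$ satisfies \eqref{eq:tail} when it is run on $\theta$;
\item[(c)] $|g-g'|\le C\delta$ and $|a(x,i)-a'(x,i)|\le C(1+x)^2\delta$, where primes refer to $\theta'$.
\end{enumerate}
\end{lemma}

The next lemma relates regret to the gaps. Its lower bound needs care, because a policy might leave a long queue at the horizon and never pay for it.

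\begin{lemma}
\label{lem:gaps}
Uniformly on compact subsets of $\mathcal P_K$, we have $gT-C\le V_T(0)\le gT$ and
\[
c\,E\Big[\sum_{t<T}\frac{a(Q(t),u(t))}{(1+Q(t))^4}\Big]-C\ \le\ R^\pi_\theta(T)\ \le\ E\Big[\sum_{t<T}a(Q(t),u(t))\Big]+C .
\]
This holds for every policy, including those that observe the past service of all servers.
\end{lemma}

We also need the gaps at large backlogs. Let $i^*$ be a server with the largest mean and, subject to that, the smallest variance. Put $\xi_i=A-D^i$ and $b=E[\xi_{i^*}(\xi_{i^*}+1)]/(2\varepsilon^2)$. Let $q$ be the quadratic polynomial with
\begin{equation}
q(0)=0,\qquad q(x)-q(x-1)=(x-g)/\varepsilon+b .
\label{eq:q}
\end{equation}
Since $q(x+k)-q(x)=k((x-g)/\varepsilon+b)+k(k+1)/(2\varepsilon)$, we have
\begin{equation}
\gamma_i(x)\triangleq x-g+E[q(x+\xi_i)]-q(x)
=(\mu^*-\mu_i)\Big(\frac{x-g}{\varepsilon}+b\Big)+\frac{E[\xi_i(\xi_i+1)]-E[\xi_{i^*}(\xi_{i^*}+1)]}{2\varepsilon}.
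\label{eq:gamma}
\end{equation}
Thus $\gamma_i(x)\to\infty$ if $\mu_i<\mu^*$. Otherwise $\gamma_i$ is the nonnegative constant $(\mathrm{Var}\,D^i-\mathrm{Var}\,D^{i^*})/(2\varepsilon)$.

\begin{lemma}
\label{lem:large}
The function $f=h-q$ has a finite limit as $x\to\infty$, and $a(x,i)-\gamma_i(x)\to0$ for every $i$.
\end{lemma}

\subsection{Learning a Greedy Rule}

Call a problem \emph{regular} if every server with the same mean and variance as $i^*$ has the same distribution as $i^*$. Problems with a unique fastest server are regular. So are all problems with $K\le2$, because two moments determine a distribution on $\{0,1,2\}$.

\begin{theorem}
\label{thm:upper}
For every $N$ and $K$ there is a policy $\pi_1$ with $R^{\pi_1}_\theta(T)=o(\sqrt T)$ for each $\theta\in\mathcal P_K$, and $R^{\pi_1}_\theta(T)=O(1)$ for each regular $\theta\in\mathcal P_K$. In particular, if $K\le2$, its regret is $O(1)$ on each problem in $\mathcal P_K$.
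\end{theorem}

\begin{figure}
\hrule\smallskip
\begin{algorithmic}
\FOR{cycle $p=1,2,\dots$}
\STATE Let $\widehat\theta_p$ be the empirical problem formed from the records of cycles $1,\dots,p-1$
\STATE If $p>N$ and $\widehat\theta_p\in\mathcal P_K$, let $\sigma_p$ be a greedy rule of $\widehat\theta_p$; otherwise let $\sigma_p\equiv1$
\STATE At age $0$, schedule server $1+(p\bmod N)$ and record the arrival and the offered service
\STATE At ages $1,\dots,p$, follow $\sigma_p$
\STATE At each age $n>p$, schedule server $1+(\lfloor\log_2\log_2n\rfloor\bmod N)$
\ENDFOR
\end{algorithmic}
\smallskip\hrule
\caption{Policy $\pi_1$. A cycle ends as soon as the queue is empty again.}
\label{fig:pi1}
\end{figure}

Policy $\pi_1$ is given in Fig.~\ref{fig:pi1}. After a time-out it tries the servers in turn, on blocks that grow so quickly that one block of a stabilizing server is likely to clear all earlier work.

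\begin{lemma}
\label{lem:cycle}
Under $\pi_1$, $E[B_p^4]\le Cp^C$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:acoe} to a closed ball around $\theta$ in $\mathcal P_K$, and take $\delta_0<1$ smaller than its radius. Let $\delta_p=\|\widehat\theta_p-\theta\|$, with $\delta_p=1$ for $p\le N$. The records are fresh draws taken at stopping times, so they are independent. Hoeffding's inequality gives
\begin{equation}
P(\delta_p\ge z)\le Ce^{-cpz^2}\qquad(z\ge0).
\label{eq:hoeffding}
\end{equation}

Call cycle $p$ bad if $\delta_p>\delta_0$ or $B_p>p$. By \eqref{eq:hoeffding} and Lemma~\ref{lem:acoe}(b), this has probability at most $Ce^{-cp}$. The backlog never exceeds the age, so the gaps in a cycle sum to at most $CB_p^2$. By Cauchy--Schwarz and Lemma~\ref{lem:cycle}, all bad cycles together contribute a finite expected sum of gaps.

The other cycles follow $\sigma_p$ throughout. Given the past, when $\delta_p\le\delta_0$, a cycle run under $\sigma_p$ visits $x$ at most $E_0[\tau\mathbf 1\{\tau>x\}]\le Ce^{-cx}$ times in expectation. If also $\sigma_p(x)=i$, then Lemma~\ref{lem:acoe}(c) gives $a(x,i)\le C(1+x)^2\delta_p$. Hence, over the first $T$ cycles, a pair $(x,i)$ with gap $a>0$ contributes at most
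\[
Ce^{-cx}\sum_{p=1}^Ta\,e^{-cpa^2/(1+x)^4}\le Ce^{-cx}\min\{Ta,\ (1+x)^4/a\}.
\]
The first $T$ cycles cover the first $T$ slots. Absorbing the polynomial into the exponential, we obtain from Lemma~\ref{lem:gaps}
\begin{equation}
R^{\pi_1}_\theta(T)\le C+C\sum_{(x,i):\,a(x,i)>0}e^{-cx}\min\Big\{Ta(x,i),\ \frac1{a(x,i)}\Big\}.
\label{eq:master}
\end{equation}
Each minimum, divided by $\sqrt T$, is at most one and tends to zero. Dominated convergence gives the $o(\sqrt T)$ bound.

Now let $\theta$ be regular. By Lemma~\ref{lem:large}, at large $x$ the gaps of servers not distributed like $i^*$ are bounded away from zero. The remaining servers share one gap, which must then be zero. So the positive gaps have a positive infimum, and \eqref{eq:master} is bounded.
\end{IEEEproof}

\subsection{Three Packets per Frame}

We now show that the $o(\sqrt T)$ bound is the best possible. A subset of an interval is \emph{residual} if its complement is a countable union of nowhere dense sets. By Baire's theorem, such a set is dense and uncountable.

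\begin{theorem}
\label{thm:lower}
Let $K\ge3$ and $N\ge3$. There are a nondegenerate interval $J$ and problems $\theta_s\in\mathcal P_K$, $s\in J$, which differ only in the success probability $s$ of one Bernoulli server, with the following property. For every policy $\pi$ and every positive $\varphi(T)=o(\sqrt T)$,
\[
\limsup_{T\to\infty}\frac{R^\pi_{\theta_s}(T)}{\varphi(T)}=\infty
\]
for a residual set of $s\in J$. This remains true if $\pi$ knows the family and observes the service of all servers after each slot.
\end{theorem}

The family lies in $\mathcal P_3$, so we may take $K=3$. It depends on constants $\lambda,\eta\in(0,\frac1{100})$ and $r\in[0,\frac18]$, to be fixed in Lemma~\ref{lem:circle}. Servers $1$ and $2$ offer $0,1,2,3$ packets with probabilities
\begin{equation}
\big(\tfrac14,\ \tfrac14+r,\ \tfrac14-r,\ \tfrac14\big)\pm\eta\,(-1,\ 3,\ -3,\ 1),
\label{eq:servers}
\end{equation}
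where server $1$ takes the plus sign. Both have mean $\frac32-r$, and their variances agree. Server $3$ is Bernoulli with rate $s$. Any further servers are Bernoulli with rate $\frac12$.

To describe the optimal rule, start a walk on the integers at $0$. At each step, choose on the basis of the past whether the increment is distributed as $\xi_1$ or as $\xi_2$. Stop when the walk becomes negative, and let $o_k$ be the probability of stopping at $-k$. Let $\mathcal O$ be the set of vectors $(o_1,o_2,o_3)$ obtainable in this way. For $v=(v_1,v_2)\in\mathbb R^2$, define
\begin{align*}
F(v)&=\inf_{o\in\mathcal O}\big[-(o_2+o_3)v_1-o_3v_2\big], & S(v)&=(F(v),\,v_1),\\
\ell(v)&=F(v)-2v_1+v_2, & \Lambda(v)&=(1-\lambda)\ell(v)+\lambda\,\ell(S(v)).
\end{align*}
These maps are Lipschitz and positively homogeneous, and they do not depend on $s$. We will see that $S$ advances two consecutive increments of $f$ by one packet of backlog, while the sign of $\Lambda$ selects the server.

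\begin{lemma}
\label{lem:circle}
The constants $\lambda$, $\eta$ and $r$ can be chosen so that:
\begin{enumerate}
\item[(a)] $S$ is a bijection, and the map $\widehat S$ that it induces on the circle of directions is bi-Lipschitz and topologically conjugate to an irrational rotation;
\item[(b)] on the unit circle, $\Lambda$ has exactly two zeros, and near each it is monotone with slopes bounded away from zero.
\end{enumerate}
\end{lemma}

Fix these constants, and write $a_s$ for the gaps of $\theta_s$. We make server $3$ slightly more reliable than server $1$, so that it is used exactly when the backlog is one. Then $s$ affects larger backlogs only through the starting point of the iteration of $S$.

\begin{lemma}
\label{lem:phase}
There are a nondegenerate closed interval $J\subset[\frac34,\frac78]$ and a continuous map $z:J\to\mathbb R^2\setminus\{0\}$, whose direction is a bi-Lipschitz function of $s$, such that for all $s\in J$ and $x\ge2$,
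\[
a_s(x,1)-a_s(x,2)=-2\eta\,\Lambda\big(S^{x-2}z(s)\big),\qquad a_s(x,i)\ge\tfrac1{24}\quad(i\ge3).
\]
\end{lemma}

By these two lemmas, each backlog $x\ge2$ has a tie for at most two values of $s$. Outside a countable set, therefore, the greedy choice is unique at every $x\ge2$. The hard problems in Theorem~\ref{thm:lower} can be taken outside this set.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For fixed $T$, the expected cost of $\pi$ is a polynomial in $s$, and $V_T(0)$ is continuous in $s$ by dynamic programming. Hence, for each integer $M$, the set
\[
\mathcal E_M=\{s\in J:\ R^\pi_{\theta_s}(T)\le M\varphi(T)\text{ for all }T\ge1\}
\]
is closed. It suffices to show that it contains no open interval. Suppose that it contains an open interval $I$.

The directions of $z(s)$, $s\in I$, fill an arc. By Lemma~\ref{lem:circle}(a), the backward orbit of a zero of $\Lambda$ under $\widehat S$ meets this arc. So there are $x\ge2$ and $s_0\in I$ with $\Lambda(S^{x-2}z(s_0))=0$. From now on $x$ is fixed, and constants may depend on $x$, $s_0$, $M$ and $\varphi$.

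The vector $S^{x-2}z(s)$ has length bounded away from zero, and its direction is bi-Lipschitz in $s$. Let $s_\pm=s_0\pm\delta$, with $\delta$ small enough that both lie in $I$. By Lemmas~\ref{lem:circle}(b) and~\ref{lem:phase}, the difference $a_s(x,1)-a_s(x,2)$ has opposite signs at $s_+$ and $s_-$, and magnitude at least $c_1\delta$ at both. Gaps are nonnegative, so for small $\delta$
\begin{equation}
\max\{a_{s_+}(x,i),\ a_{s_-}(x,i)\}\ge c_1\delta\quad\text{for every server }i.
\label{eq:conflict}
\end{equation}
Let $Y$ count the slots $t<T$ with $Q(t)=x$. Let $Y_\pm$ count those among them with $a_{s_\pm}(x,u(t))\ge c_1\delta$. Then \eqref{eq:conflict} gives $Y_++Y_-\ge Y$. Write $E_\pm$ for expectation under $s_\pm$.

We next show that the policy cannot avoid backlog $x$. Since $s_+\in\mathcal E_M$, Lemma~\ref{lem:gaps} gives $E_+[\sum_{t<T}Q(t)]\le CT$. So there is a constant integer $m\ge x$ such that, in expectation, $Q(t)\le m$ in at least $T/2$ slots. Whichever server is used, the backlog rises by one with probability at least $c$, and a positive backlog falls by exactly one with probability at least $c$. Each slot with $Q(t)\le m$ therefore leads to a visit to $x$ within $m$ slots with conditional probability at least $c^m$. Hence, for large $T$,
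\[
E_+[Y]\ge\frac{c^m(T/2-m)}{m+1}\ge c_2T .
\]

The two problems differ only in the law of $D^3$. By Pinsker's inequality, the laws of all the data in the first $T$ slots are within total variation distance $C\delta\sqrt T$. Take $\delta=c_3/\sqrt T$, with $c_3$ so small that this distance is at most $c_2/2$. Since $0\le Y_-\le T$,
\[
E_+[Y_+]+E_-[Y_-]\ge E_+[Y]-c_2T/2\ge c_2T/2 .
\]
Lemma~\ref{lem:gaps} now gives, for all large $T$,
\[
2M\varphi(T)\ge R^\pi_{\theta_{s_+}}(T)+R^\pi_{\theta_{s_-}}(T)\ge c\,\delta T-C=c\,c_3\sqrt T-C .
\]
This contradicts $\varphi(T)=o(\sqrt T)$.
\end{IEEEproof}

\section{Regret with Bursty Arrivals}
\label{sec:bursts}

We now work under Assumption~\ref{as:bursts}. Let $\Delta=\min_{i\ne i^*}(\mu^*-\mu_i)$, and define
\[
L(x)=\log(e+x),\qquad\Phi(x)=xL(x)^2,\qquad\Psi(T)=E[\Phi(A\wedge T)].
\]
A \emph{mistake} is a slot with $u(t)\ne i^*$. Both bounds in this section rest on the fact that a mistake costs about as much as the current backlog.

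\begin{lemma}
\label{lem:price}
For every policy,
\[
\Delta\sum_{t<T}E\big[\mathbf 1\{u(t)\ne i^*\}\big(Q(t)\wedge(T-1-t)\big)\big]\le R^\pi_\theta(T)\le\frac2\varepsilon\sum_{t<T}E\big[\mathbf 1\{u(t)\ne i^*\}(Q(t)\wedge T)\big].
\]
\end{lemma}

\subsection{The Cost of Early Bursts}

\begin{theorem}
\label{thm:burstlower}
Let $\theta$ satisfy Assumption~\ref{as:bursts} with $\mu^*<1$. Obtain $\theta'$ by raising the rate of one server $j\ne i^*$ to a value in $(\mu^*,1)$. There are $c,C>0$ such that, for every policy $\pi$ and every $T$,
\[
R^\pi_\theta(T)+R^\pi_{\theta'}(T)\ge c\,\Psi(T)-C .
\]
The policy may know the arrival distribution.
\end{theorem}

\begin{IEEEproof}
Let $\kappa<\infty$ be the relative entropy of server $j$'s law under $\theta$ with respect to its law under $\theta'$. Put $\gamma=1\wedge(4\kappa)^{-1}$ and $b_m=\lfloor(A(m)\wedge T)/4\rfloor$. Call slot $m$ \emph{early} if $b_m\ge\underline b$ and $m\le\gamma\log b_m$, where $\underline b$ is a large constant.

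Condition on all arrivals. The policy is then an ordinary bandit algorithm. Suppose that an early slot exists, let $m$ be the first one, and write $b=b_m$. In the window $m<t\le m+b$, we have $Q(t)\ge b$ and $T-1-t\ge b$. By Lemma~\ref{lem:price}, each mistake in the window costs at least $cb$ in either problem.

Let $Y$ count the slots in the window that do not use the best server of $\theta$. Let $M$ and $M'$ be the conditional means of $Y$ under $\theta$ and of $b-Y$ under $\theta'$. Up to the end of the window, the relative entropy between the two histories is $\kappa$ times the expected number of uses of $j$ under $\theta$ \cite[Lemma~15.1]{ls}. This is at most $\kappa(m+1+M)$. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{ls} states that $P(G)+P'(G^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $G$. Taking $G=\{Y\ge b/2\}$ gives
\[
M+M'\ge\frac b4\,e^{-\kappa(m+1+M)} .
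\]
If $M\le\gamma\log b$, the right side is at least $e^{-\kappa}\sqrt b/4$. In either case $M+M'\ge\gamma\log b$, provided that $\underline b$ is large.

The expected number of early slots is at most $E[(1+\log A)\mathbf 1\{A\ge\underline b\}]$. We take $\underline b$ large enough that this is at most $\frac12$. Whether a slot is early depends only on its own arrivals, so an early slot is the first one with conditional probability at least $\frac12$. Therefore
\[
R^\pi_\theta(T)+R^\pi_{\theta'}(T)\ge c\sum_{m\ge0}E\big[b_m\log b_m\,\mathbf 1\{m\text{ is early}\}\big]\ge c\gamma\,E\big[b_0\log^2b_0\,\mathbf 1\{b_0\ge\underline b\}\big].
\]
The last expectation is at least $c\Psi(T)-C$.
\end{IEEEproof}

\subsection{A Matching Policy}

\begin{theorem}
\label{thm:burstupper}
There is a policy $\pi_2$, which uses no knowledge of the distributions, such that $R^{\pi_2}_\theta(T)=O(\Psi(T))$ for each $\theta$ satisfying Assumption~\ref{as:bursts}.
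\end{theorem}

Fix an arrival distribution with mean in $(0,1)$. By Theorems~\ref{thm:burstlower} and~\ref{thm:burstupper}, some policy has bounded regret for all service rates allowed by Assumption~\ref{as:bursts} if and only if $E[\Phi(A)]<\infty$. This includes every power-law tail of index greater than one, even when the variance is infinite. If $P(A>x)$ is of order $1/(x\log^\beta x)$, the optimal order is $\log^{3-\beta}T$ for $1<\beta<3$, $\log\log T$ for $\beta=3$, and constant for $\beta>3$.

\begin{figure}
\hrule\smallskip
\begin{algorithmic}
\FOR{cycle $p=1,2,\dots$}
\STATE At age $0$, schedule server $1+(p\bmod N)$
\STATE At each age $n\ge1$, schedule the lowest-numbered server that maximizes $\widehat\mu_i+\sqrt{2\log n/k_i}$
\ENDFOR
\end{algorithmic}
\smallskip\hrule
\caption{Policy $\pi_2$. Here $k_i$ counts all earlier uses of server $i$, in any cycle, and $\widehat\mu_i$ is their sample mean. The index is infinite when $k_i=0$.}
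\label{fig:pi2}
\end{figure}

Policy $\pi_2$, shown in Fig.~\ref{fig:pi2}, is UCB1 \cite{auer} with its clock reset in every cycle and its samples retained. We compare its cycles with those of a queue drained at the constant rate $\bar r=\mu^*-\varepsilon/2$. For independent copies $A_0,A_1,\dots$ of $A$, let
\[
\tau(z)=\min\{n\ge1:\ z+A_0+\dots+A_{n-1}-\bar rn\le0\}.
\]

\begin{lemma}
\label{lem:busy}
For $z\ge1$, $E[\tau(z)]\le Cz$ and $E[\Phi(\tau(z)\wedge T)]\le Cz^2\Psi(T)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:burstupper}]
Draw in advance an i.i.d.\ list of outcomes for each server, to be read in order as the server is used. Let $\widehat\mu_{i,k}$ be the mean of the first $k$ entries of list $i$. Let $\chi_p$ be the largest $n\ge1$ such that
\[
|\widehat\mu_{i,k}-\mu_i|\ge\Delta/4+\sqrt{2\log n/k}\quad\text{for some $i$ and some }k\ge\max\{1,\lfloor p/N\rfloor\},
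\]
and let $\chi_p=0$ if there is none. Hoeffding's inequality and a sum over $k$ give
\begin{equation}
P(\chi_p\ge n)\le Ce^{-cp}n^{-4}\qquad(n\ge1).
\label{eq:chi}
\end{equation}

After age $0$ of cycle $p$, every server has $k_i\ge\lfloor p/N\rfloor$. At an age $n>\chi_p$, the index of $i^*$ exceeds $\mu^*-\Delta/4$. The index of a server $i$ with $k_i\ge1$ is below $\mu_i+\Delta/4+2\sqrt{2\log n/k_i}$. So $i\ne i^*$ can be chosen only if $k_i\le32\log n/\Delta^2$. The number of mistakes at ages $1,\dots,n$ is therefore at most
\begin{equation}
\chi_p+CL(n)\mathbf 1\{p\le CL(n)\}.
\label{eq:mistakes}
\end{equation}

Let $\Sigma_j$ be the sum of the first $j$ entries of list $i^*$ that are unread after age $0$ of cycle $p$. These entries are i.i.d., so $\zeta_p=\sup_{j\ge0}[(\mu^*-\varepsilon/4)j-\Sigma_j]$ has an exponential tail, uniformly in $p$. By \eqref{eq:mistakes}, if $B_p>n$ then the service at ages $1,\dots,n-1$ is at least $\bar rn-Z_p$, where $Z_p=\chi_p+\zeta_p+C\ge1$. The backlog at age $n$ is positive in that case, so
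\[
B_p\le\tau(Z_p),
\]
where $\tau$ is built from the arrivals from the start of cycle $p$ onward. These arrivals are independent of $(\chi_p,Z_p)$, which is determined by the lists and the earlier arrivals. By induction, every cycle is finite almost surely.

At most one packet leaves per slot, so the backlog in cycle $p$ is at most $B_p$. Lemma~\ref{lem:price} and \eqref{eq:mistakes} give
\[
R^{\pi_2}_\theta(T)\le C\sum_pE[B_p\chi_p]+C\sum_pE\big[(B_p\wedge T)\,L(B_p\wedge T)\,\mathbf 1\{p\le CL(B_p\wedge T)\}\big].
\]
By Lemma~\ref{lem:busy}, Cauchy--Schwarz and \eqref{eq:chi}, we have $E[B_p\chi_p]\le CE[Z_p\chi_p]\le Ce^{-cp}$. The first sum is thus finite.

Since $P(Z_p\ge z)\le Cz^{-4}$ for all $p$, a single variable $Z\ge1$ with $E[Z^2]<\infty$ stochastically dominates every $Z_p$. Take it independent of the arrivals. Each term of the second sum is increasing in $B_p$, so we may replace $B_p$ by $\tau(Z)$. Summing the indicators over $p$ then bounds that sum by $CE[\Phi(\tau(Z)\wedge T)]\le C\Psi(T)$. Finally, $\Psi(T)\ge P(A\ge1)>0$ absorbs the additive constant.
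\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

We have located two limits of the bounded regret theorem of \cite{ssm}. With Bernoulli service, it extends exactly to the i.i.d.\ arrivals with $E[A\log^2(e+A)]<\infty$. With Bernoulli arrivals of rate below one, it extends to all stabilizable problems with two-packet frames, and to all regular problems with larger frames. With three-packet frames and at least three servers, no fixed rate in $o(\sqrt T)$ can be guaranteed on every problem, even with full feedback.

Our construction needs the third server, and we do not know whether two servers can produce the same effect. We also make no claim that the residual set in Theorem~\ref{thm:lower} has positive measure. Relaxing both Bernoulli assumptions at once is left for future work.

\appendices

\section{Proof of Lemma~\ref{lem:drift}}

Let $\rho=c_1/2$. The backlog rises by at most one per slot. Hence, at $x\ge1$, the expected change of $1-\rho^x$ is at most
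\[
(1-\rho)\rho^x-c_1(1-\rho)\rho^{x-1}=-(1-\rho)\rho^x .
\]
For a large constant $M$, the function $\widetilde U(x)=U(x)+M(1-\rho^x)$ thus has expected change at most $-c_1$ at every $x\ge1$. It has bounded increments, and $0\le\widetilde U(x)\le C(1+x)$. Starting from $x\ge1$, the process $\widetilde U(Q(n\wedge\tau))+c_1(n\wedge\tau)$ is a supermartingale that is at least $c_1n$ on $\{\tau>n\}$. Azuma's inequality gives \eqref{eq:tail}. For $x=0$, condition on the first slot.

\section{Proof of Lemma~\ref{lem:acoe}}

All constants in this appendix are uniform over $\mathcal K$.

\emph{Part (a).} Let $V^\alpha$ be the optimal cost with discount factor $\alpha<1$. It is finite because $Q(t)\le Q(0)+t$, and it satisfies $V^\alpha(x)=x+\alpha\min_i\mathsf T_iV^\alpha(x)$.

A controller started at $x-1$ can imitate one started at $x$. Its backlog is never larger, and is smaller by one in the first $\lceil x/K\rceil$ slots. Hence
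\[
V^\alpha(x)-V^\alpha(x-1)\ge\sum_{t<\lceil x/K\rceil}\alpha^t .
\]
In the other direction, start at $x$ and use a server of mean $\mu^*$ until the backlog is below $x$. For $x\ge2$, this happens no later than the first time that cumulative offered service exceeds cumulative arrivals. That time has bounded second moment by Hoeffding's inequality. For $x=1$, Lemma~\ref{lem:drift} gives the same conclusion. The expected cost meanwhile is at most $Cx$. Since $V^\alpha$ is nonnegative and increasing, $V^\alpha(x)\le Cx+V^\alpha(x-1)$.

Also, $(1-\alpha)V^\alpha(0)=\alpha\lambda(V^\alpha(1)-V^\alpha(0))\le C$. Along a subsequence $\alpha\uparrow1$, we therefore have $(1-\alpha)V^\alpha(0)\to g$ and $V^\alpha-V^\alpha(0)\to h$ pointwise. Each transition has finite support, so the limits solve \eqref{eq:acoe} and inherit the bounds. The bound on $a$ follows.

\emph{Part (b).} Let $d(y)=h(y)-h(y-1)$ and $W(y)=(1-\lambda)h(y)+\lambda h(y+1)$. Put $w(y)=W(y)-W(y-1)$ for $y\ge1$ and $w(y)=0$ for $y\le0$. Then $y/K\le w(y)\le Cy$ for $y\ge1$, and
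\begin{equation}
\mathsf T_ih(x)=W(x)-\sum_{k=1}^KP(D^i\ge k)\,w(x-k+1).
\label{eq:gain}
\end{equation}
A greedy server maximizes this sum. For $x\ge1$, the sum is at most $CxP(D^i\ge1)$, and it is at least $\mu^*x/K^2$ for a fastest server. So greedy servers have $P(D^i\ge1)\ge c$. Apply this to $\theta'$. If $\delta_0$ is small, a greedy rule $\sigma'$ of $\theta'$, run on $\theta$, lowers every positive backlog with probability at least $c$.

By part (a),
\begin{equation}
|\mathsf T_ih'(x)-\mathsf T'_ih'(x)|\le C\delta(1+x),
\label{eq:perturb}
\end{equation}
and the same holds with $h$ in place of $h'$. For small $\delta_0$ this gives $\mathsf T_{\sigma'(x)}h'(x)\le h'(x)-x/2+C$. Since $x^2/(2K)\le h'(x)\le Cx^2$, the function $U=\sqrt{h'}$ has bounded increments. By Jensen's inequality, its expected change is at most $-c$ for $x\ge C$. Lemma~\ref{lem:drift} applies.

\emph{Part (c).} Let $e=h-h'$. From \eqref{eq:acoe} and \eqref{eq:perturb},
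\[
e(x)\le\mathsf T'_{\sigma'(x)}e(x)+g'-g+C\delta(1+x).
\]
Run $\sigma'$ on $\theta'$ and sum this inequality up to time $\tau$. This is justified by \eqref{eq:tail} and the quadratic growth of $e$. Since $e(0)=0$ and $Q(t)\le x+t$,
\[
e(x)\le(g'-g)E_x[\tau]+C\delta(1+x)^2 .
\]
At $x=0$ this gives $g-g'\le C\delta$, so $|g-g'|\le C\delta$ by symmetry. It follows that $e(x)\le C\delta(1+x)^2$, and symmetry bounds $|e(x)|$. Together with \eqref{eq:perturb}, this bounds $|a-a'|$.

\section{Proof of Lemma~\ref{lem:gaps}}

Write $a_t=a(Q(t),u(t))$. Telescoping $h$ gives
\begin{equation}
E\sum_{t<T}Q(t)=gT+E\sum_{t<T}a_t-E[h(Q(T))]\le gT+E\sum_{t<T}a_t .
\label{eq:above}
\end{equation}
We will show that
\begin{equation}
E\sum_{t<T}Q(t)\ge gT-C+c\,E\sum_{t<T}\frac{a_t}{(1+Q(t))^4}.
\label{eq:below}
\end{equation}
A greedy rule in \eqref{eq:above} gives $V_T(0)\le gT$, and \eqref{eq:below} gives $V_T(0)\ge gT-C$. The lemma then follows.

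To prove \eqref{eq:below}, we flatten $h$ as the horizon approaches. Let $\psi_H(y)=Hy/(H+y)$ and $\rho=H/(H+y)$. For $y,y'\ge0$,
\[
\psi_H(y')-\psi_H(y)=\rho^2(y'-y)-\frac{\rho^2(y'-y)^2}{H+y'}\ge\rho^2(y'-y)-\frac{(y'-y)^2}{H+y}.
\]
Let $y=h(x)$, and let $y'$ be the value of $h$ one slot later under server $i$. Then $E[y'-y]=a(x,i)+g-x$, and $(y'-y)^2\le C(1+y)$ by Lemma~\ref{lem:acoe}(a). Using $1-\rho=y/(H+y)$ and $1-\rho\le1-\rho^2\le2(1-\rho)$, we get
\begin{equation}
x-g+E[\psi_H(y')]-\psi_H(y)\ge\rho^2a(x,i)+(1-\rho)(x-C)-C/H .
\label{eq:onestep}
\end{equation}

Take $H=H_n=\kappa(n+1)^2$ for a constant $\kappa>0$. The derivative $\partial_H\psi_H(y)=(1-\rho)^2$ decreases in $H$. Moreover, $H_{n+1}-H_n\le3\sqrt{\kappa H_n}$ and $1-\rho\le\sqrt{y/H_n}\le Cx/\sqrt{H_n}$. For small $\kappa$, therefore,
\[
\psi_{H_{n+1}}(y)-\psi_{H_n}(y)\le(1-\rho)\,x/2 .
\]
Subtract this from \eqref{eq:onestep}. The term $(1-\rho)(x/2-C)$ is negative only for bounded $x$, where $1-\rho\le C/H_n$. Also $\rho\ge\kappa/(\kappa+y)\ge c(1+x)^{-2}$. Hence
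\[
x-g+E[\psi_{H_n}(y')]-\psi_{H_{n+1}}(y)\ge\frac{c\,a(x,i)}{(1+x)^4}-\frac C{H_n}.
\]
Apply this in slot $t$ with $n=T-1-t$, take expectations, and sum. The $\psi$ terms telescope to $E[\psi_{H_0}(h(Q(T)))]\le\kappa$, and $\sum_n1/H_n<\infty$. This proves \eqref{eq:below}.

\section{Proof of Lemma~\ref{lem:large}}

For $x\ge K$ no service is wasted, so
\begin{equation}
a(x,i)=\gamma_i(x)+E[f(x+\xi_i)]-f(x).
\label{eq:af}
\end{equation}
Choose $x_0\ge K$ such that all $\gamma_i(x)\ge0$ for $x\ge x_0$. Recall that $\gamma_{i^*}=0$. While the backlog is at least $x_0$, the process $f(Q(t))$ is a submartingale under server $i^*$ and a supermartingale under a greedy rule. Let $x\ge y\ge x_0$, and stop each process when the backlog first falls below $y$. Both rules satisfy \eqref{eq:tail} and $f$ grows at most quadratically, so optional stopping gives
\begin{equation}
\min_{1\le k\le K}f(y-k)\le f(x)\le\max_{1\le k\le K}f(y-k).
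\label{eq:window}
\end{equation}
In particular, $f$ is bounded.

Let $\bar f=\limsup_{x\to\infty}f(x)$, and take $x_n\to\infty$ with $f(x_n)\to\bar f$. Since $f(x)\le E[f(x+\xi_{i^*})]$, we have $f(x_n+m)\to\bar f$ for every $m$ in the support of $\xi_{i^*}$. By iteration, the same holds for every finite sum of support points. Because $0<\lambda<1$, the support contains $-k$ and $1-k$ for some $k\ge1$. Sums of $K-1$ terms from this pair cover $K$ consecutive integers. The lower bound in \eqref{eq:window} now gives $\liminf f\ge\bar f$. So $f$ converges, and \eqref{eq:af} gives the second claim.

\section{Proof of Lemma~\ref{lem:circle}}

We use two facts about orientation-preserving homeomorphisms of the circle \cite[Chapters II and VI]{herman}. The first is that the rotation number, in $\mathbb R/\mathbb Z$, is continuous under uniform convergence. The second is Denjoy's theorem for Herman's class $P$. Suppose that the map is bi-Lipschitz, is differentiable outside a countable set, and has a derivative that agrees there with a function of bounded variation. If its rotation number is irrational, then it is topologically conjugate to the corresponding rotation.

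The walk that defines $\mathcal O$ has drift at most $-3/8$ and stops no lower than $-3$. Under every strategy it therefore takes at most $8$ steps in expectation. By coupling the steps, a change of $\delta$ in $(\lambda,\eta,r)$ changes each strategy's vector $o$ by at most $C\delta$. Hence $F$ depends continuously on the parameters, uniformly on the unit circle.

At $\lambda=\eta=0$, the only element of $\mathcal O$ is $\frac43(\frac14+r,\frac14-r,\frac14)$. There $F$, $S$ and $\Lambda$ are the linear maps
\[
F_0(v)=-\frac{(2-4r)v_1+v_2}3,\qquad S_0(v)=(F_0(v),v_1),\qquad\Lambda_0(v)=\frac{-(8-4r)v_1+2v_2}3 .
\]
In general, $F-F_0$ is an infimum of linear functions with gradients of size $O(\lambda+\eta)$. So $F-F_0$, $S-S_0$ and $\Lambda-\Lambda_0$ have Lipschitz constants $O(\lambda+\eta)$, uniformly in $r$. On the unit circle $\Lambda_0$ is a nonzero sinusoid, which proves (b) for small $\lambda$ and $\eta$. Since $\det S_0=1/3$, the map $S$ is then a bi-Lipschitz bijection, and so is $\widehat S$.

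The function $F$ is concave and positively homogeneous, so it is differentiable outside countably many rays. Let $v=(\cos\omega,\sin\omega)$ be a point of differentiability. Euler's identity $S(v)=DS(v)v$ gives
\[
\widehat S'(\omega)=\frac{\det DS(v)}{|S(v)|^2}=\frac{-\partial_2F(v)}{|S(v)|^2}.
\]
The numerator is close to $1/3$, so $\widehat S$ preserves orientation. It is also monotone on each of the half circles $v_1>0$ and $v_1<0$, because $F(1,\cdot)$ and $F(-1,\cdot)$ are concave. The denominator is Lipschitz and bounded away from zero. Thus $\widehat S'$ has bounded variation.

It remains to make the rotation number irrational. The eigenvalues of $S_0$ are nonreal, with modulus $1/\sqrt3$ and real part $-(1-2r)/3$. Hence $S_0$ is linearly conjugate to a multiple of a rotation, and its rotation number $\varrho$ satisfies
\[
\cos2\pi\varrho=-(1-2r)/\sqrt3 .
\]
The rotation numbers at $r=0$ and $r=1/8$ therefore differ. By continuity, they still differ for sufficiently small positive $\lambda$ and $\eta$, which we now fix. The rotation number is then a nonconstant continuous function of $r\in[0,\frac18]$, so it is irrational for some $r$. Denjoy's theorem gives (a).

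\section{Proof of Lemma~\ref{lem:phase}}

We use $d$, $W$ and $w$ from the proof of Lemma~\ref{lem:acoe}. The problems $\theta_s$, $s\in[0,1]$, form a compact subset of $\mathcal P_3$. So $y/3\le w(y)\le C_0y$ for $y\ge1$, with one constant $C_0\ge1$. Let
\[
J=\Big[\tfrac34+\eta,\ \tfrac34+\eta+\tfrac1{48C_0}\Big].
\]

\emph{The servers in use.} We have $P(D^1\ge1)=\frac34+\eta$ and $P(D^1\ge2)\ge\frac14$. Server $3$ has the largest probability of offering any service, so by \eqref{eq:gain} it is greedy at $x=1$. For $x\ge2$ and $i\ge3$, the same formula gives
\[
a_s(x,i)-a_s(x,1)\ge\tfrac14w(x-1)-\big(s-\tfrac34-\eta\big)w(x)\ge\frac x{24}-\frac x{48}\ge\frac1{24}.
\]
Only servers $1$ and $2$ can therefore be greedy at $x\ge2$.

\emph{The recursion.} At $x=0$, equation \eqref{eq:acoe} reads $g=\lambda h(1)=W(0)$. Extend $h$ by setting $h(-1)=g/(1-\lambda)$, so that $W(-1)=W(0)$, and extend $f=h-q$ accordingly. For $x\ge2$ we have $x-D^i\ge-1$, and thus $\mathsf T_ih(x)=E[h(x+\xi_i)]$. By \eqref{eq:gamma}, $\gamma_1=\gamma_2=0$. Consequently,
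\begin{equation}
a_s(x,i)=E[f(x+\xi_i)]-f(x)\quad(i=1,2),\qquad f(x)=\min_{i=1,2}E[f(x+\xi_i)]\qquad(x\ge2).
\label{eq:bulk}
\end{equation}

The function $f$ is bounded, by Lemma~\ref{lem:large}. Start the controlled walk at $x\ge2$ and stop it on falling below $x$. By \eqref{eq:bulk}, $f$ along the walk is a submartingale under every strategy and a martingale under a greedy one. Hence
\[
f(x)=\min_{o\in\mathcal O}\sum_{k=1}^3o_kf(x-k).
\]
Put $v(x)=f(x)-f(x-1)$. Subtracting $f(x-1)$ gives $v(x)=F(v(x-1),v(x-2))$. With $z(s)=(v(1),v(0))$, we obtain
\[
(v(x-1),v(x-2))=S^{x-2}z(s)\qquad(x\ge2).
\]
By \eqref{eq:servers} and \eqref{eq:bulk},
\[
a_s(x,1)-a_s(x,2)=-2\eta\,E\big[v(x+A)-2v(x+A-1)+v(x+A-2)\big]=-2\eta\,\Lambda\big(S^{x-2}z(s)\big).
\]

\emph{The starting direction.} From \eqref{eq:q} and the values of $h(\pm1)$,
\begin{equation}
z(s)=g\,\Big(\frac1\lambda+\frac1\varepsilon,\ \frac1\varepsilon-\frac1{1-\lambda}\Big)-\Big(\frac1\varepsilon+b,\ b\Big).
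\label{eq:line}
\end{equation}
On the right, only $g$ depends on $s$. The coordinates of the first vector have opposite signs, because $\varepsilon=\frac32-r-\lambda>1-\lambda$. Those of the second are both positive, because $b>0$. The two vectors are thus linearly independent, and \eqref{eq:line} describes a line that misses the origin. Over the bounded range of $g$, the direction of $z$ is a bi-Lipschitz function of $g$.

It remains to show that $g$ is a bi-Lipschitz function of $s$. It is Lipschitz by Lemma~\ref{lem:acoe}(c). For the converse, server $3$ is greedy at $x=1$, so \eqref{eq:acoe} and \eqref{eq:gain} give
\[
s=\frac{1+\lambda d(2)-g}{(1-\lambda)d(1)+\lambda d(2)},\qquad d(1)=\frac g\lambda,\qquad d(2)=\frac{2-g}\varepsilon+b+F(z).
\]
By \eqref{eq:line}, the numerator and denominator are bounded Lipschitz functions of $g$ alone. The denominator is $w(1)\ge\frac13$. Hence $|s-s'|\le C|g-g'|$ for all $s,s'\in J$, which completes the proof.

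\section{Proof of Lemma~\ref{lem:price}}

Let $\widetilde V_n(y)$ be the expected cost of using $i^*$ for $n$ slots from backlog $y$. Couple two such queues started at $y\ge1$ and $y-1$. They differ by one in the first $y$ slots and never differ by more. They agree once the larger queue has emptied, which takes expected time $y/\varepsilon$ by Wald's identity. Thus
\[
y\wedge n\le\widetilde V_n(y)-\widetilde V_n(y-1)\le(y/\varepsilon)\wedge n .
\]
Write $y_t=Q(t)+A(t)$. Telescoping $\widetilde V_{T-t}(Q(t))$ gives, for every controller,
\[
E\sum_{t<T}Q(t)-\widetilde V_T(0)=\sum_{t<T}E\Big[(\mu^*-\mu_{u(t)})\mathbf 1\{Q(t)\ge1\}\big(\widetilde V_{T-1-t}(y_t)-\widetilde V_{T-1-t}(y_t-1)\big)\Big].
\]
The right side is nonnegative, so $\widetilde V_T(0)=V_T(0)$. The lower bound follows from $y_t\ge Q(t)$. The upper bound follows because the conditional mean of $y_t$ is at most $2Q(t)$ when $Q(t)\ge1$.

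\section{Proof of Lemma~\ref{lem:busy}}

The walk defining $\tau=\tau(z)$ has drift $-\varepsilon/2$ and stops above $-1$. Wald's identity gives $E[\tau]\le2(z+1)/\varepsilon$.

Since $\bar r<1$, replacing each $A_j$ by $A_j\wedge T$ does not change $\tau\wedge T$. We make this replacement, after which the mean is at most $\lambda$ and the bound on $E[\tau]$ still holds. Let $r'=(\lambda+\bar r)/2$ and
\[
X_n=z+1+A_0+\dots+A_{n-1}-r'n .
\]
Then $X_n>1$ for $n<\tau$, and $X_n\ge(\bar r-r')n$ for $n\le\tau$.

The function $\Phi$ is increasing and convex on $[0,\infty)$. For $x\ge1$ and $k\ge0$,
\[
\Phi(x+k-r')-\Phi(x)\le k\Phi'(x+k)-r'\Phi'(x-1)\le k\Phi'(2x)+k\Phi'(2k)-r'\Phi'(x-1).
\]
We have $k\Phi'(2k)\le C\Phi(k)$. Also, $\lambda\Phi'(2x)-r'\Phi'(x-1)$ is bounded above, because $\Phi'(x)\sim\log^2x$ and $\lambda<r'$. Before time $\tau$, the expected one-step increase of $\Phi(X_n)$ is therefore at most $C+C\Psi(T)\le C\Psi(T)$. It follows that
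\[
E\big[\Phi\big((\bar r-r')(n\wedge\tau)\big)\big]\le\Phi(z+1)+C\Psi(T)E[\tau]\le Cz^2\Psi(T).
\]
Take $n=T$ and use $\Phi((\bar r-r')x)\ge c\,\Phi(x)$.

\end{document}
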